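\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Sequential Test Efficient to Every Order in a Statistical Manifold of Arbitrary Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumon, Takemura and Takeuchi (2014) obtained a third-order uniformly efficient sequential test in a totally exponential umbilic curved exponential family. This article removes the umbilicity assumption and the restriction to the third order. In any regular model, with nominal sample size $N$ and with $o(1)$ additional observations on the average, we construct a test of exact size whose power loss against all tests under its stopping rule is smaller than every power of $1/N$. With $b$ additional observations on the average, its power exceeds the former envelope by an explicit multiple of $(b/N)^{2/3}$, and no stopping rule gives a larger multiple. The least cost of third-order efficiency is determined for a fixed initial sample. We also classify the totally exponential umbilic manifolds, which was left open in the cited work.
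\end{abstract}

\section{INTRODUCTION}

With a fixed number $N$ of observations, the standard tests of a simple hypothesis first differ in average power at the order $N^{-1}$, called the third order. In general none of them is best at every distance from the hypothesis, and their losses are governed by the exponential curvature of the model (Efron, 1975; Kumon and Amari, 1983; Amari, 1985). A stopping rule can offset part of this curvature. Okamoto, Amari and Takeuchi (1991) described the effect as a conformal transformation, and Kumon, Takemura and Takeuchi (2011) developed the corresponding geometry for estimation.

Kumon, Takemura and Takeuchi (2014), hereafter KTT, carried the theory over to tests. Their stopping rule cancels the mean curvature and leaves a third-order loss proportional to the squared trace-free curvature. Their main result, Theorem 6.1, thus gives a third-order uniformly efficient test when the model is totally exponential umbilic. They name the remaining anisotropy as a limitation of sequential procedures, and they leave open the characterization of the umbilic models.

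This article shows that the limitation disappears for tests. We run the rule of KTT, or any other regular rule, and then continue sampling only while the score statistic stays in a thin band around its critical value. Let $b$ be the expected number of added observations, where $N^{-1/2+\epsilon}\le b\le N^{1-\epsilon}$ for some $\epsilon>0$. In particular $b$ may tend to zero. Theorem 5.1 establishes the following, with no condition on the curvature.
\begin{itemize}
\item The power loss is $O(N^{-p})$ for every $p$, uniformly over the alternatives in a fixed neighborhood of the hypothesis. The envelope is taken over all tests under the stopping rule used.
\item At each local distance $s$, the power exceeds that of the best test under the initial rule by $\{G(s)+o(1)\}(b/N)^{2/3}$, with an explicit $G(s)>0$. This gain is of larger order than $N^{-1}$.
\item No sequential test with the same allowance $b$ attains a larger coefficient at any $s$.
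\end{itemize}
The model need not be a curved exponential family, and it may be discrete. Theorem 5.2 shows that in a curved model with a fixed initial sample, third-order uniform efficiency is attainable exactly when $b\sqrt N\to\infty$. Theorem 3.1 identifies the umbilic models as the level hypersurfaces of cumulant functions, and so shows how special the removed assumption is.

Sampling until a random walk leaves an interval is the device of Wald (1947), and it also appears in the locally most powerful tests of Berk (1975). Eisenberg and Ghosh (1980) found uniformly most powerful sequential tests among curtailed likelihood ratio tests. Adusumilli (2023) studies first-order optimal tests after sequential experiments. Our estimates of the loss follow the idea of Bickel, Chibisov and van Zwet (1981) of integrating only over the event where a test disagrees with the Neyman--Pearson test. On the geometrical side, Uohashi, Ohara and Fujii (2000) studied the level surfaces of a Hessian potential, which are $1$-conformally flat. Ueno (2026) classified the submanifolds of a finite probability simplex that are umbilic for both dual connections, whereas we assume umbilicity for the exponential connection alone.

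Results taken from the literature are called propositions below, and those proved here are called theorems or lemmas. Section 2 sets out the testing problem. Section 3 contains the classification. Section 4 recalls the result of KTT and collects estimates on the likelihood. Section 5 constructs the test and proves its optimality. Sections 6 and 7 give examples and comments, and two probabilistic lemmas are proved in the Appendices.

\section{PRELIMINARIES}

Let $X_1,X_2,\dots$ be independent observations from a member of $M=\{f(x,u)\mid u\in U\}$, where $U\subset\mathbb R^m$ is open and the densities are positive. We test
\[
H_0:u=u_0\quad\text{vs}\quad H_1:u\ne u_0
\]
at a level $\alpha\in(0,1)$. The Fisher information $g$ is assumed positive definite, so that after an affine change of the parameter $u_0=0$ and $g(0)=I$. The symbols $P$ and $E$ without a subscript refer to $H_0$. Put
\[
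l(x,u)=\log\frac{f(x,u)}{f(x,0)},\qquad l_n(u)=\sum_{t\le n}l(X_t,u),\qquad \xi_t=\partial l(X_t,0).
\]
We assume throughout the following condition.
\begin{itemize}
\item[(R)] In a ball around $0$, the function $l(x,\cdot)$ is of class $C^4$, and its derivatives of orders one to four are bounded in norm by a function $D(x)$ with $E\exp\{\epsilon_0D(X_1)\}<\infty$ for some $\epsilon_0>0$.
\end{itemize}
A curved exponential family satisfies (R) with $D(x)=C(1+|x|)$. Here and below $C$ denotes a positive constant, independent of $N$, whose value may change.

Under (R) we have $E\xi_1=0$ and $E\xi_1\xi_1^{\mathrm t}=-E\partial^2l(X_1,0)=I$. Fix a small $r_0>0$ and put $D_1=(D+D^2)\exp(r_0D)$. Then $ED_1(X_1)^4<\infty$, and Taylor's formula gives for $|u|\le r_0$
\begin{gather}
|\exp l(X_1,u)-1|\le |u|D_1(X_1),\qquad
|\exp l(X_1,u)-1-u\cdot\xi_1|\le |u|^2D_1(X_1),\label{taylor}\\
E\exp\{2l(X_1,u)\}\le\exp(C|u|^2),\qquad
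E_u\exp(-u\cdot\xi_1)\le\exp(-|u|^2/4).\label{mgf}
\end{gather}
For the last bound, note that its left side is $E\exp\{l(X_1,u)-u\cdot\xi_1\}=1-|u|^2/2+O(|u|^3)$.

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent auxiliary randomization. A sequential test $(\tau,\phi)$ consists of a stopping time with $P(\tau<\infty)=1$ and an $\mathcal F_\tau$-measurable rejection probability $\phi$, with $\phi=0$ on $\{\tau=\infty\}$. It has level $\alpha$ if $E\phi\le\alpha$, and size $\alpha$ if $E\phi=\alpha$.

As in Wald (1943) and KTT, powers are averaged over spheres. Let $de$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. The mixture likelihood ratio
\[
L_{s,n}=\int\exp l_n(se/\sqrt N)\,de,\qquad 0<s\le r_0\sqrt N,
\]
is a $P$-martingale. The average power, the envelope power and the power loss are
\begin{gather*}
\beta(\tau,\phi;s)=\int E_{se/\sqrt N}[\phi]\,de=E[\phi L_{s,\tau}],\qquad
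\beta^*(\tau;s)=\sup_{E\phi\le\alpha}\beta(\tau,\phi;s),\\
\Delta(\tau,\phi;s)=\beta^*(\tau;s)-\beta(\tau,\phi;s).
\end{gather*}
A sequence of level $\alpha$ tests is \textit{third-order uniformly efficient} if $\Delta(\tau,\phi;s)=o(N^{-1})$ for every $s>0$. We use the Neyman--Pearson lemma in its dual form.

\begin{proposition}
We have $\beta^*(\tau;s)=\min_{k\ge0}\{\alpha k+E(L_{s,\tau}-k)^+\}$. The minimum is attained at every $(1-\alpha)$-quantile $k^*$ of $L_{s,\tau}$ under $P$.
\end{proposition}

Write $\mathcal E_s(k)=E[(1-\phi)(L_{s,\tau}-k)^++\phi(k-L_{s,\tau})^+]$. Then
\begin{equation}\label{power}
\beta(\tau,\phi;s)=kE\phi+E(L_{s,\tau}-k)^+-\mathcal E_s(k),
\end{equation}
and hence
\begin{equation}\label{loss}
\Delta\le\mathcal E_s(k)\ \text{ for all $k\ge0$ if }E\phi=\alpha,\qquad
\Delta\ge\mathcal E_s(k^*)\ \text{ if }E\phi\le\alpha.
\end{equation}

Events depending on $N$ are called \textit{negligible} if their probability is $O(N^{-p})$ for every $p$. Part (i) of the next proposition is in Bentkus (2003), and part (ii) is a weak form of the theorem of Zaitsev (1998).

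\begin{proposition}
Let $S_n$ be the partial sums of independent, identically distributed, centered random vectors having an exponential moment. Let $B_t$ be a Brownian motion with the same covariance.

(i) We have $|P(S_n\in\mathcal C)-P(B_n\in\mathcal C)|\le Cn^{-1/2}$ for all $n$ and all convex Borel sets $\mathcal C$.

(ii) Given $A,\epsilon>0$, the two processes can be coupled for each $N$ so that the event $\{\max_{n\le AN}|S_n-B_n|>N^\epsilon\}$ is negligible.
\end{proposition}

\section{TOTALLY UMBILIC STATISTICAL MANIFOLD}

Let $\Gamma_{ij}^k(u)=E_u[\partial_i\partial_jl\,\partial_pl]g^{pk}(u)$ be the exponential connection, repeated indices being summed. The curvature variables of KTT are
\[
h_{ij}=\partial_i\partial_jl+g_{ij}-\Gamma_{ij}^k\partial_kl,\qquad
h=\frac1m g^{ij}h_{ij},\qquad k_{ij}=h_{ij}-g_{ij}h.
\]
Under $P_u$ they have mean zero and are orthogonal to the scores. The manifold $M$ is \textit{totally exponential umbilic} if $k_{ij}(\cdot,u)=0$ almost everywhere for every $u$. Equivalently, $\kappa^2=E_u[k_{ij}k_{pq}]g^{ip}g^{jq}$ vanishes identically. For $m=1$ this always holds.

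In the following theorem $U$ is connected, $l$, $g$ and $\Gamma$ are smooth in $u$, and (R) holds with each point of $U$ in the place of $0$.

\begin{theorem}
Let $m\ge2$. Then $M$ is totally exponential umbilic if and only if there are a statistic $Y$ with values in $\mathbb R^{m+1}$ and a smooth map $\theta:U\to\mathbb R^{m+1}$ such that, for almost all $x$ and all $u$,
\begin{equation}\label{level}
f(x,u)=\exp\{\theta(u)\cdot Y(x)\}f(x,0).
\end{equation}
In this case $\theta$ is a local diffeomorphism onto an open part of the hypersurface $\{\psi=0\}$, where $\psi(\theta)=\log E\exp(\theta\cdot Y)$.
\end{theorem}

The necessity is proved by the prolongation argument known for concircular scalar fields (cf.\ Tashiro, 1965). It is akin to the reduction of codimension for affine immersions (Nomizu and Sasaki, 1994).

\begin{proof}
Let $\mathcal S$ be the linear space of smooth functions $\Phi$ on $U$ such that $\Phi(0)=0$ and
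\begin{equation}\label{pde}
\partial_i\partial_j\Phi=\Gamma_{ij}^k\partial_k\Phi+\mu g_{ij}
\end{equation}
for some function $\mu$. Taking the trace shows that $\mu$ is smooth and depends linearly on $\Phi$. Differentiate (\ref{pde}), use the symmetry of third derivatives, and eliminate the second derivatives by (\ref{pde}). This expresses $g_{ij}\partial_k\mu-g_{kj}\partial_i\mu$ as a linear form in $(\partial\Phi,\mu)$ with smooth coefficients. Contraction with $g^{ij}$ gives such an expression for $(m-1)\partial_k\mu$. Hence $(\Phi,\partial\Phi,\mu)$ solves a homogeneous linear differential equation along each smooth path. Since $U$ is connected, the linear map
\[
\iota:\mathcal S\to\mathbb R^{m+1},\qquad \iota(\Phi)=(\partial\Phi(0),\mu(0)),
\]
is injective.

Suppose that $M$ is umbilic. By continuity in $u$ and the use of a countable dense set, $k_{ij}(x,\cdot)\equiv0$ for all $x$ outside one null set. For these $x$ we have $l(x,\cdot)\in\mathcal S$, and we put
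\[
Y(x)=\iota(l(x,\cdot))=(\partial l(x,0),\,h(x,0)-1).
\]
The first $m$ components of $Y$ are linearly independent with mean zero, and the last has mean $-1$. So the values of $Y$ span $\mathbb R^{m+1}$, and $\iota$ is bijective. Let $\theta^1,\dots,\theta^{m+1}$ be the preimages of the standard basis. Then $l(x,u)=\theta(u)\cdot Y(x)$, which is (\ref{level}).

Conversely, assume (\ref{level}) and fix $u$. The span $\mathcal V$ of the components of $Y$ contains all derivatives of $l$ at $u$. It therefore contains the $m$ scores, the function $h-1$, and the functions $k_{ij}$. The scores and $h-1$ are linearly independent, so they form a basis of $\mathcal V$. Since $k_{ij}$ has mean zero, it is a combination of the scores. It is also orthogonal to them, and so it vanishes.

Finally, this basis and (R) show that $Y$ has an exponential moment under $P_u$ and that $E_uY\ne0$. Thus $\psi$ is smooth near $\theta(u)$ with nonzero gradient. Integrating (\ref{level}) gives $\psi(\theta(u))=0$, and $\theta$ is an immersion because $g$ is positive definite.
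\end{proof}

In particular, a minimally represented curved exponential family with $m\ge2$ is never umbilic if its natural parameters span an affine space of dimension greater than $m+1$.

\section{ASYMPTOTICS UNDER CONFORMAL STOPPING RULE}

\subsection{Gauge rules}

Let $Y$ be a vector statistic with an exponential moment under $P$, with mean $\eta_0$ and sample means $\bar Y_n$. Let $\nu$ be positive and of class $C^2$ near $\eta_0$, and let $\nu_1$ be bounded near $\eta_0$. For large $K$ put $N=K\nu(\eta_0)$. With constants $0<a<1<A$ fixing the initial and the maximal sample sizes, we call
\begin{equation}\label{gauge}
\sigma=\inf\{n\ge aN\mid n\ge K\nu(\bar Y_n)+\nu_1(\bar Y_n)\}\wedge\lfloor AN\rfloor
\end{equation}
a \textit{gauge rule}. A fixed sample size is the case $\nu=1$, $\nu_1=0$.

The rule (6.6) of KTT stops when $-m^{-1}g^{ij}(\hat u)\partial_i\partial_jl_n(\hat u)$ reaches $K$ times a smooth positive function of the maximum likelihood estimator $\hat u$, plus a bounded correction. Take for $Y$ the canonical statistic. Near $\eta_0$ the estimator is a smooth function of $\bar Y_n$, and the monitored quantity is $n$ times a smooth function of $\bar Y_n$ which equals one at $\eta_0$. Dividing by that function shows that their rule, with initial and maximal sample sizes, has the form (\ref{gauge}). We quote their result for comparison only.

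\begin{proposition}[KTT, Theorem 6.1 (iv)]
In a curved exponential family, under the rule just described, the coefficient of $N^{-1}$ in the power loss of a mixture-flat $k$-test of KTT is $\kappa^2\Delta P_1(s)$, where $\Delta P_1$ is the nonnegative function in their (4.12). It vanishes if the family is totally exponential umbilic.
\end{proposition}

This is derived for critical regions that meet the model in the exterior of a bias-corrected sphere, as in their (6.3). Our envelope $\beta^*$ has no such restriction.

Let $F$ and $q$ be the distribution function and the density of the length of an $m$-dimensional standard normal vector. Define $c_0$ by $F(c_0)=1-\alpha$, and put
\[
q_0=q(c_0),\qquad Z_n=\frac1{\sqrt N}\sum_{t\le n}\xi_t,\qquad R_n=|Z_n|.
\]

\begin{definition}
Stopping times $\sigma=\sigma_N$ with $aN\le\sigma\le AN$ are regular if every moment of $|\sigma-N|/\sqrt N$ under $P$ is bounded in $N$, and if for every $\epsilon>0$
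\[
\rho_N:=N^{-1/2}+\sup_r|P(R_\sigma\le r)-F(r)|=O(N^{-1/2+\epsilon}).
\]
\end{definition}

\begin{lemma}
Every gauge rule is regular. If $\sigma=N$, then $\rho_N=O(N^{-1/2})$.
\end{lemma}

The proof is in Appendix 1.

\subsection{Mixture likelihood ratio}

Let $\sigma$ be regular and put $N_1=\lfloor(A+1)N\rfloor$. By the inequalities of Doob and Rosenthal, every moment of
\[
\Xi=1+\frac{|\sigma-N|}{\sqrt N}
+\frac1{\sqrt N}\max_{n\le N_1}\Big\|\sum_{t\le n}\{\partial^2l(X_t,0)+I\}\Big\|
+\frac1N\sum_{t\le N_1}D(X_t)
\]
is bounded in $N$. For $\sigma\le n\le N_1$ and $s\le r_0\sqrt N$, Taylor's formula yields
\begin{equation}\label{lan}
\Big|l_n(se/\sqrt N)-se\cdot Z_n+\frac{s^2}2\Big|\le s^2(1+s)\zeta_n,\qquad
\zeta_n=\frac{\Xi}{\sqrt N}+\frac{n-\sigma}N.
\end{equation}
Consequently
\begin{equation}\label{mix}
|\log L_{s,n}-\log\Lambda_s(R_n)|\le s^2(1+s)\zeta_n,\qquad
\Lambda_s(r)=\int\exp(sre_1-s^2/2)\,de.
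\end{equation}
We have $(\log\Lambda_s)'(r)=s\omega(sr)$, where $\omega(y)$ is the mean of $e_1$ under the law proportional to $\exp(ye_1)de$. The function $\omega$ is strictly increasing, with $\omega(0)=0$ and $\omega'(0)=1/m$. Hence $\Lambda_s$ is strictly increasing on $[0,\infty)$, and
\begin{equation}\label{slope}
(\log\Lambda_s)'(r)\ge\frac{s^2}{C(1+s)}\qquad(s>0,\ r\ge c_0/2).
\end{equation}

Finally let $T$ be a stopping time with $aN\le T\le N_1$, and let $u=se/\sqrt N$ with $|u|\le r_0$. Then
\begin{gather}
E\exp\{2l_T(u)\}\le\exp(Cs^2),\qquad EL_{s,T}^2\le\exp(Cs^2),\label{second}\\
P_u(R_T\le3c_0)\le\exp(3c_0s-as^2/4).\label{far}
\end{gather}
These follow from (\ref{mgf}) by optional stopping. Indeed, $\exp\{2l_n(u)\}$ is a $P$-submartingale, and $\exp\{-se\cdot Z_n+ns^2/(4N)\}$ is a $P_u$-supermartingale. The bound for $L_{s,T}$ also uses Jensen's inequality.

\section{SEQUENTIAL TEST WITH CONTINUATION BAND}

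\subsection{Construction}

Let $\sigma$ be regular and let $\delta=\delta_N>0$. Let $V$ be an auxiliary uniform variable on $[0,1]$. For a number $c$ put $\tilde c=c+V/N$, and define the \textit{band test} by
\begin{equation}\label{band}
\tau=\inf\{n\ge\sigma\mid |R_n-\tilde c|\ge\delta\}\wedge\big(\sigma+\lceil N\delta^{3/2}\rceil\big),\qquad
\phi=1\{R_\tau>\tilde c\}.
\end{equation}
The variable $V$ serves only to make the size exact in discrete models.

\begin{lemma}
Suppose that $\delta\to0$ and $\rho_N=o(\delta)$. For large $N$ there is a number $c=c_0+o(\delta)$ for which $E\phi=\alpha$. For this choice,
\begin{gather}
E(\tau-\sigma)=\tfrac43q_0N\delta^3\{1+o(1)\},\label{cost}\\
P(|R_\tau-\tilde c|<\delta)\le2\exp(-C^{-1}\delta^{-1/2}).\label{noexit}
\end{gather}
Moreover, if $\chi$ has bounded variation and vanishes outside $[-1,1]$, then
\begin{equation}\label{local}
E\chi\big((R_\sigma-\tilde c)/\delta\big)=q_0\delta\int\chi(y)\,dy+o(\delta).
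\end{equation}
\end{lemma}

The proof is in Appendix 2. From now on $c$ is chosen in this way.

\subsection{Efficiency to every order and the optimal power}

\begin{theorem}
Assume (R). Let $\sigma$ be regular, for instance a gauge rule, and let $N^{-1/2+\epsilon}\le\delta\le N^{-\epsilon}$ for some $\epsilon>0$. Put
\[
b=\tfrac43q_0N\delta^3,\qquad G(s)=\tfrac12\big(\tfrac9{16}q_0\big)^{1/3}\Lambda_s'(c_0).
\]
The band test has size $\alpha$ for large $N$ and has the following properties.

(i) Its cost satisfies $E(\tau-\sigma)=b\{1+o(1)\}$ and $\sup_{|u|\le r_0}E_u(\tau-\sigma)=O(b)$.

(ii) For every $p>0$,
\[
\sup_{0<s\le r_0\sqrt N}\Delta(\tau,\phi;s)=O(N^{-p}).
\]

(iii) For every fixed $s>0$,
\[
\beta(\tau,\phi;s)=\beta^*(\sigma;s)+\{G(s)+o(1)\}(b/N)^{2/3}.
\]

(iv) Let $(\tau',\phi')$ be any sequential tests of level $\alpha$ with $E(\tau'-\sigma)^+\le b\{1+o(1)\}$. For every fixed $s>0$,
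\[
\beta(\tau',\phi';s)\le\beta^*(\sigma;s)+\{G(s)+o(1)\}(b/N)^{2/3}.
\]
\end{theorem}

For example, $\delta=N^{-2/5}$ costs $O(N^{-1/5})$ observations and gains a power of order $N^{-4/5}$. Whenever $b\to0$, the rules $\tau$ and $\sigma$ coincide with probability tending to one.

\begin{proof}
Let $\mathcal G$ be the event on which
\[
\Xi\le N^{\epsilon/2},\quad \max_{t\le N_1}|\xi_t|\le N^{\epsilon/2},\quad
\max_{n\le N_1}R_n\le(\log N)^{2/3},\quad |R_\tau-\tilde c|\ge\delta.
\]
Its complement is negligible. For the first two conditions this follows from moment bounds, and for the last from (\ref{noexit}). The third fails with probability at most $C\exp\{-C^{-1}(\log N)^{4/3}\}$, by the exponential maximal inequality. On $\mathcal G$ we have
\begin{equation}\label{good}
\zeta_\sigma\le\zeta_\tau\le3N^{-\epsilon/2}\delta,\qquad
\delta\le|R_\tau-\tilde c|\le(1+N^{-\epsilon/2})\delta\quad\text{if }\tau>\sigma.
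\end{equation}
Throughout the proof $k=\Lambda_s(c)$. Note that $k\le\exp(sc-s^2/2)\le C$ for all $s$.

\medskip\noindent
\textit{Proof of (i).} The first claim is (\ref{cost}). Write $u=se/\sqrt N$ and fix a constant $H$. If $s^2\le H\log N$, then (\ref{lan}) and (\ref{good}) give $l_\tau(u)\le3c_0s-s^2/2+1\le C$ on $\mathcal G\cap\{\tau>\sigma\}$. By (\ref{second}) and the Cauchy--Schwarz inequality,
\[
E_u(\tau-\sigma)=E[(\tau-\sigma)\exp l_\tau(u)]\le CE(\tau-\sigma)+N^{1+CH}P(\mathcal G^c)^{1/2}=O(b).
\]
If $s^2>H\log N$, then (\ref{far}) gives $E_u(\tau-\sigma)\le NP_u(R_\sigma\le3c_0)\le N^{1-aH/8}$ for large $N$. This is $O(b)$ for $H=16/a$.

\medskip\noindent
\textit{Proof of (ii).} Take $H=8p/a$. If $s^2>H\log N$, then (\ref{far}) gives
\[
\Delta(\tau,\phi;s)\le1-\beta(\tau,\phi;s)\le\exp(3c_0s-as^2/4)\le N^{-p}.
\]
Let $s^2\le H\log N$. On $\mathcal G$ we have $|R_\tau-c|\ge\delta/2$ and $\phi=1\{R_\tau>c\}$. By (\ref{slope}), (\ref{mix}) and (\ref{good}),
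\begin{align*}
|\log\Lambda_s(R_\tau)-\log k|&\ge C^{-1}s^2(1+s)^{-1}\delta,\\
|\log L_{s,\tau}-\log\Lambda_s(R_\tau)|&\le3s^2(1+s)N^{-\epsilon/2}\delta.
\end{align*}
For large $N$ the second bound is smaller than the first for all these $s$. Therefore $\phi=1\{L_{s,\tau}>k\}$ on $\mathcal G$. Now (\ref{loss}) and (\ref{second}) yield, uniformly in these $s$,
\begin{equation}\label{tiny}
\Delta(\tau,\phi;s)\le\mathcal E_s(k)\le E[L_{s,\tau}+k;\,\mathcal G^c]\le CN^{CH}P(\mathcal G^c)^{1/2}=O(N^{-p}).
\end{equation}

\medskip\noindent
\textit{Proof of (iii).} Fix $s$, on which constants may now depend. Write $L_n=L_{s,n}$ and $\lambda=\Lambda_s'(c_0)$, so that $G(s)(b/N)^{2/3}=\lambda q_0\delta^2/2$. On $\mathcal G$,
\begin{equation}\label{close}
L_n=\Lambda_s(R_n)\{1+o(\delta)\}\qquad(n=\sigma,\tau),
\end{equation}
with a nonrandom bound on the error. Since $\rho_N=o(\delta)$ and $c=c_0+o(\delta)$, it follows that
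\begin{equation}\label{lawL}
P(L_\sigma\le k+\lambda\delta y)=1-\alpha+q_0\delta y+o(\delta)
\end{equation}
uniformly for $|y|\le2$.

The convex function $k'\mapsto\alpha k'+E(L_\sigma-k')^+$ thus has right derivative $q_0\delta y+o(\delta)$ at $k'=k+\lambda\delta y$. Its minimum is attained within $\lambda\delta$ of $k$, and its right derivative at $k$ is $o(\delta)$. By convexity and Proposition 2.1,
\begin{equation}\label{env}
\beta^*(\sigma;s)=\alpha k+E(L_\sigma-k)^++o(\delta^2).
\end{equation}
Combine this with (\ref{power}) and (\ref{tiny}). Since $y^+=(y+|y|)/2$ and $EL_\tau=EL_\sigma$, we get
\[
\beta(\tau,\phi;s)-\beta^*(\sigma;s)=\tfrac12E\big[|L_\tau-k|-|L_\sigma-k|;\,\tau>\sigma\big]+o(\delta^2).
\]
By (\ref{good}) and (\ref{close}), the integrand equals $\lambda(\delta-|R_\sigma-\tilde c|)+o(\delta)$ on $\mathcal G\cap\{\tau>\sigma\}$. By (\ref{second}), the contribution of $\mathcal G^c$ is $o(\delta^2)$. Formula (\ref{local}) gives $P(\tau>\sigma)=O(\delta)$. Applied to $\chi(y)=(1-|y|)^+$, it then shows that the right side is $\lambda q_0\delta^2/2+o(\delta^2)$.

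\medskip\noindent
\textit{Proof of (iv).} We first truncate the competing rule. Put
\[
T=(\tau'\vee\sigma)\wedge\big(\sigma+\lceil N\sqrt\delta\rceil\big),
\]
and let $\phi''$ equal $\phi'$ on $\{\tau'\le T\}$ and $1$ elsewhere. Then $\phi''$ is $\mathcal F_T$-measurable and $\phi''\ge\phi'$. Markov's inequality gives $P(\tau'>T)=O(\delta^{5/2})$. Therefore
\begin{equation}\label{trunc}
\beta(\tau',\phi';s)\le E[\phi''L_T]\le\alpha k+E(L_T-k)^++o(\delta^2).
\end{equation}

As in the usual verification argument of optimal stopping, we replace $y^+$ by a smooth majorant,
\[
Q(y)=y^++\frac{\{(\lambda\delta-|y|)^+\}^2}{4\lambda\delta}.
\]
This function is of class $C^1$, with $Q''=1/(2\lambda\delta)$ on $|y|<\lambda\delta$ and $Q''=0$ on $|y|>\lambda\delta$. By (\ref{lawL}) and integration by parts,
\begin{equation}\label{start}
EQ(L_\sigma-k)=E(L_\sigma-k)^++\tfrac16\lambda q_0\delta^2+o(\delta^2).
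\end{equation}
Put $w_n=L_{n+1}-L_n$ and $\Pi_n=E[Q(L_{n+1}-k)-Q(L_n-k)\mid\mathcal F_n]$. The martingale property and Taylor's formula give
\begin{equation}\label{drift}
0\le\Pi_n\le\frac1{4\lambda\delta}E\big[w_n^2\,1\{|L_n-k|\le\lambda\delta+|w_n|\}\mid\mathcal F_n\big].
\end{equation}
We also have $\Pi_n\le k+\lambda\delta$ everywhere, because $y\le Q(y)\le y+k+\lambda\delta$ for $y\ge-k$.

We claim that, uniformly on $\mathcal G$ and for $\sigma\le n<T$,
\begin{equation}\label{claim}
\Pi_n\le\frac{\lambda+o(1)}{4N\delta}.
\end{equation}
In this range $\zeta_n=O(\sqrt\delta)$. By (\ref{taylor}),
\[
|w_n|\le\frac{sL_nD_1(X_{n+1})}{\sqrt N},\qquad
\Big|w_n-\frac{v_n\cdot\xi_{n+1}}{\sqrt N}\Big|\le\frac{s^2L_nD_1(X_{n+1})}N,
\]
where $v_n=\int se\exp l_n(se/\sqrt N)\,de$.

Suppose first that $|L_n-k|\le\sqrt\delta$. Then $R_n=c_0+o(1)$ by (\ref{mix}). By (\ref{lan}), $v_n$ differs by $o(1)$ from the gradient of $z\mapsto\Lambda_s(|z|)$ at $Z_n$. Hence $|v_n|=\lambda+o(1)$ and $E[w_n^2\mid\mathcal F_n]=\{\lambda^2+o(1)\}/N$, which gives (\ref{claim}).

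Suppose next that $|L_n-k|>\sqrt\delta$. The indicator in (\ref{drift}) then forces $|w_n|\ge\sqrt\delta/2$, so the conditional expectation there is at most
\[
4\delta^{-1}E[w_n^4\mid\mathcal F_n]\le CL_n^4/(N^2\delta).
\]
This is $o(1/N)$, since $L_n\le C\exp\{s(\log N)^{2/3}\}$ on $\mathcal G$ and $N\delta\ge\sqrt N$. So (\ref{claim}) holds in both cases.

As $T$ is bounded and $T-\sigma\le(\tau'-\sigma)^+$, we obtain
\begin{align*}
EQ(L_T-k)-EQ(L_\sigma-k)&=E\sum_{n=\sigma}^{T-1}\Pi_n
\le\frac{\lambda+o(1)}{4N\delta}\,b+CNP(\mathcal G^c)\\
&=\tfrac13\lambda q_0\delta^2+o(\delta^2).
\end{align*}
Together with (\ref{trunc}), (\ref{start}) and (\ref{env}), this bounds $\beta(\tau',\phi';s)-\beta^*(\sigma;s)$ by $(\frac16+\frac13)\lambda q_0\delta^2+o(\delta^2)$, as required.
\end{proof}

\subsection{Least cost of third-order efficiency}

Theorem 5.1 allows any cost of order $N^{-1/2+\epsilon}$ with $\epsilon>0$ small. For a fixed initial sample we can locate the threshold exactly. Let $\Omega=E\partial^3l(X_1,0)$, and let $\mathbf h(x)$ be the matrix $(h_{ij}(x,0))$. Thus $\mathbf h$ vanishes almost surely if and only if the exponential curvature at $u_0$ is zero.

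\begin{theorem}
Assume (R), and suppose that $P(\mathbf h(X_1)\ne0)>0$ or $\Omega\ne0$. Let $N$ run through the integers and let $b_N\ge0$. Third-order uniformly efficient tests with $E|\tau-N|\le b_N$ for all large $N$ exist if and only if $b_N\sqrt N\to\infty$.
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Take the band test with $\sigma=N$ and
\[
\delta=\min\{(b_N/(2q_0N))^{1/3},\,N^{-1/3}\}.
\]
Then $\delta\sqrt N\to\infty$. By Lemmas 4.1 and 5.1, the size is $\alpha$ and the cost is at most $b_N$ for large $N$.

We first show that for $x,y>0$,
\begin{equation}\label{joint}
P(\Xi>x,\ |R_N-c|\le y)\le Cx^{-3}(y+N^{-1/2}).
\end{equation}
We have $\Xi\le\Xi_1+\Xi_2$, where $\Xi_1$ and $\Xi_2$ are defined like $\Xi$ from the observations of odd and of even index. Both have bounded moments. Condition on the odd observations and apply Proposition 2.2 (i) to the even ones. The event $|R_N-c|\le y$ concerns a translated spherical shell, which is a difference of two balls, so its conditional probability is at most $C(y+N^{-1/2})$. This handles $\{\Xi_1>x/2\}$. The event $\{\Xi_2>x/2\}$ is treated in the same way, and (\ref{joint}) follows.

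Fix $s$ and put $k=\Lambda_s(c)$. By (\ref{second}) and (\ref{noexit}), the negligible events $\{\Xi>N^{1/4}\}$ and $\{|R_\tau-\tilde c|<\delta\}$ contribute $o(1/N)$ to $\mathcal E_s(k)$. Outside them, the integrand of $\mathcal E_s(k)$ vanishes unless $k$ lies between $L_{s,\tau}$ and $\Lambda_s(R_\tau)$. In that case (\ref{mix}) gives
\[
|L_{s,\tau}-k|+|R_\tau-c|\le C(\Xi/\sqrt N+\delta^{3/2}).
\]
Since $|R_\tau-c|\ge\delta/2$, we get $\delta\le C\Xi/\sqrt N$. Moreover, either $\tau=N$ or $|R_N-c|\le2\delta$. So both $|L_{s,\tau}-k|$ and $|R_N-c|$ are at most $C\Xi/\sqrt N$. Split according to $x<\Xi\le2x$, where $x$ runs over the powers of two exceeding $C^{-1}\delta\sqrt N$. By (\ref{loss}) and (\ref{joint}),
\[
\Delta(\tau,\phi;s)\le C\sum_x\frac{x}{\sqrt N}\,x^{-3}\,\frac{x}{\sqrt N}+o(N^{-1})=o(N^{-1}).
\]

\textit{Necessity.} Suppose that $b_N\sqrt N\le B$ along a subsequence, to which we restrict $N$. Let $(\tau,\phi)$ have level $\alpha$ and $E|\tau-N|\le b_N$. Then $P(\tau\ne N)\le B/\sqrt N$. By (\ref{mix}), a $(1-\alpha)$-quantile of $L_{s,\tau}$ has the form $\Lambda_s(\gamma_s)$, with $\gamma_s\to c_0$ for each fixed $s$.

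Put $W=N^{-1/2}\sum_{t\le N}\mathbf h(X_t)$ and $(\Gamma z)_{ij}=\Gamma_{ij}^k(0)z_k$. Outside a negligible event, the sample mean of $\partial^3l(X_t,0)$ is within $N^{-1/4}$ of $\Omega$, and that of $D(X_t)$ is at most $N^{1/4}$. There, for fixed $s$,
\[
l_N\Big(\frac{se}{\sqrt N}\Big)=se\cdot Z_N-\frac{s^2}2
+\frac{3s^2(\Gamma Z_N+W)(e,e)+s^3\Omega(e,e,e)}{6\sqrt N}+O(N^{-3/4}).
\]
Hence, uniformly for bounded $W$ and $c_0/2\le R_N\le2c_0$,
\begin{equation}\label{shift}
L_{s,N}=\Lambda_s\big(R_N+N^{-1/2}\{\Psi_s(Z_N,W)+o(1)\}\big),
\end{equation}
where, with $\hat z=z/|z|$,
\[
\Psi_s(z,w)=\frac{\int\{3s(\Gamma z+w)(e,e)+s^2\Omega(e,e,e)\}\exp(se\cdot z)\,de}{6\int(e\cdot\hat z)\exp(se\cdot z)\,de}.
\]
Note that $\Psi_s(-z,-w)=-\Psi_s(z,w)$.

Let $\mathcal H$ be the linear span of the support of $\mathbf h(X_1)$. We choose a closed convex cone $\mathcal K\subset\mathbb R^m$ with nonempty interior and a closed ball $\mathcal B$ of radius one in $\mathcal H$, and put
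\[
\mathcal A=\{(z,w)\in\mathcal K\times\mathcal B\mid c_0/2\le|z|\le2c_0\}.
\]
If $\Omega\ne0$, choose $\mathcal K$ so that $\Omega(\hat z,\hat z,\hat z)>0$ on $\mathcal A$, with any $\mathcal B$. If $\Omega=0$, there are $w_0\in\mathcal H$ and a unit vector $e_0$ with $w_0(e_0,e_0)>0$. Take $\mathcal K$ narrow around $e_0$ and center $\mathcal B$ at a large multiple of $w_0$, so that $(\Gamma z+w)(\hat z,\hat z)\ge1$ on $\mathcal A$. As $s\to\infty$, the law proportional to $\exp(se\cdot z)de$ concentrates at $\hat z$, uniformly on $\mathcal A$. In both cases, therefore, $\inf_{\mathcal A}\Psi_s\to\infty$.

Let $C_1=\max_{\mathcal A}|\Psi_1|$. For $x_0>0$ consider the events
\[
\mathcal D_\pm=\{\pm(Z_N,W)\in\mathcal K\times\mathcal B,\quad
C_1+1\le\pm\sqrt N(\gamma_1-R_N)\le C_1+1+x_0\}.
\]
Since $\mathbf h$ is orthogonal to the scores, the length of $Z_N$, its direction and $W$ are independent in the Gaussian limit. Let $\pi_0>0$ be the limiting probability of $\mathcal K\times\mathcal B$. Each $\mathcal D_\pm$ is given by a difference of two convex sets. Proposition 2.2 (i) therefore gives
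\[
P(\mathcal D_\pm)\ge(\pi_0q_0x_0/2-C)N^{-1/2}
\]
for large $N$, with $C$ independent of $x_0$. Fix $x_0$ so that this is at least $(B+2)N^{-1/2}$. Then fix $S$ so that $\Psi_S\ge C_1+2+x_0$ on $\mathcal A$.

Use $\mathcal D_+$ if $\gamma_S\le\gamma_1$, and $\mathcal D_-$ otherwise. After removing $\{\tau\ne N\}$ and the negligible event, a probability of at least $N^{-1/2}$ remains. On the remaining event, (\ref{shift}) shows that
\[
L_{1,\tau}-\Lambda_1(\gamma_1)\qquad\text{and}\qquad L_{S,\tau}-\Lambda_S(\gamma_S)
\]
have opposite signs and absolute values at least $C^{-1}N^{-1/2}$. Whatever the value of $\phi$ on that event, (\ref{loss}) gives
\[
\Delta(\tau,\phi;1)+\Delta(\tau,\phi;S)\ge C^{-1}N^{-1}.
\]
So the tests are not third-order uniformly efficient.
\end{proof}

The case $\Omega\ne0$ includes an exponential family with nonzero skewness in its natural parameter. Such a family is umbilic, and with a constant gauge the rule of KTT is a fixed sample size. Thus the restriction on critical regions in Proposition 4.1 cannot be dropped. Even for umbilic models, Theorem 5.1 is the stronger statement already at the third order.

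\section{EXAMPLES}

We take $m=2$. With $I_j$ the modified Bessel functions, we have $c_0=\sqrt{-2\log\alpha}$, $q_0=\alpha c_0$ and $\Lambda_s(r)=\exp(-s^2/2)I_0(sr)$. In every model the band width and the gain coefficient are
\begin{equation}\label{two}
\delta=\Big(\frac{3b}{4\alpha c_0N}\Big)^{1/3},\qquad
G(s)=\frac12\Big(\frac{9\alpha c_0}{16}\Big)^{1/3}s\exp(-s^2/2)I_1(sc_0).
\end{equation}

\subsection{von Mises--Fisher and hyperboloid models}

For a known concentration, the normalizing constants of these models do not depend on $u$. They have the form (\ref{level}) with $Y(x)=x$, which explains their umbilicity. Taking for $\sigma$ the rule of KTT, the band test has a loss smaller than every power of $1/N$. Its power exceeds that of every level $\alpha$ test under $\sigma$ by at least $\{G(s)+o(1)\}(b/N)^{2/3}$.

\subsection{Torus model}

Let two independent angles have a known concentration $r>0$, so that
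\[
f(x,u)=\{2\pi I_0(r)\}^{-2}\exp\{r\cos(x^1-u^1)+r\cos(x^2-u^2)\}.
\]
Put $r^\dagger=I_1(r)/I_0(r)$. At $u=0$, before normalizing the parameter,
\[
g=rr^\dagger I,\qquad \Gamma=0,\qquad
(k_{ij})=-\frac r2(\cos x^1-\cos x^2)\,\mathrm{diag}(1,-1).
\]
Hence $\kappa^2=\mathrm{Var}(\cos X_1^1)/(r^\dagger)^2>0$, and the efficiency statement of Proposition 4.1 does not apply. Theorem 5.1 applies with $\sigma=N$, the constants (\ref{two}), and
\[
R_n^2=\frac{r}{r^\dagger N}\Big\{\Big(\sum_{t\le n}\sin X_t^1\Big)^2+\Big(\sum_{t\le n}\sin X_t^2\Big)^2\Big\}.
\]
By Theorem 5.2, third-order uniform efficiency is impossible in this model if $E|\tau-N|=O(N^{-1/2})$.

\section{DISCUSSION}

The best tests for different distances disagree mainly in a shell of width about $N^{-1/2}$ around the critical sphere, and the curvature determines how they disagree there. A gauge rule leaves a smooth distribution across this shell, as the Edgeworth expansions of KTT presuppose. The band rule empties the shell. Leaving it takes about $N\delta^2$ observations, which are needed only with a probability of order $\delta$. When $N\delta^3\to0$ the expected sample size changes by $o(1)$, so the gauge function does not register the modification.

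The statistic $R_n$ does not depend on the coordinates. One procedure therefore satisfies Theorem 5.1 for the spheres of every smooth parametrization, with $r_0$ depending on the parametrization.

The gain in power does not come from a larger mean sample size. With probability $Cb/N$, stop after one observation and reject with probability $\alpha$; otherwise run the band test. For large $C$, Theorem 5.1 (i) shows that the mean sample size is at most $E_u\sigma$ for all $|u|\le r_0$. The power changes by $O(b/N)$, so (iii) remains valid, although (ii) is not claimed for this mixture.

All our statements on tests are asymptotic and concern a fixed neighborhood of the hypothesis. The comparison among stopping rules in Theorem 5.1 (iv) covers the leading term of the gain, and Theorem 5.2 is proved only for a fixed initial sample. The next term of the gain and the case of nuisance parameters remain open.

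\section*{APPENDICES}

\subsection*{1\quad Regularity of gauge rules}

We prove Lemma 4.1. The claim for $\sigma=N$ is Proposition 2.2 (i). For the rule (\ref{gauge}), put
\[
S_n=\sum_{t\le n}(\xi_t,\,Y(X_t)-\eta_0),\qquad S^*=\max_{n\le AN}|S_n|.
\]
If $S^*/N$ is below a small constant, the boundary in (\ref{gauge}) is $N+O(1+S^*)$ for all $aN\le n\le AN$. Hence $|\sigma-N|\le C(1+S^*)$. Otherwise the same inequality follows from $\sigma\le AN$. The inequalities of Doob and Rosenthal now give the moment condition.

Fix a small $\epsilon>0$ and couple $S_n$ with $B_t$ by Proposition 2.2 (ii). Let
\[
v=(0,\partial\log\nu(\eta_0)),\qquad T=\inf\{t\mid t-v\cdot B_t=N\}.
\]
Outside a negligible event the following hold. We have $S^*\le N^{1/2+\epsilon}$ and $T\le AN$. Up to time $AN$, the steps of $S_n$ and the errors $|S_n-B_n|$ are at most $N^\epsilon$. Finally,
\[
|B_t-B_{t'}|\le N^\epsilon(1+|t-t'|)^{1/2}\qquad(t,t'\le AN).
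\]

On this event $\sigma=N+O(N^{1/2+\epsilon})$. So the stopping inequality holds at $\sigma$ and fails at $\sigma-1$. At these two times the boundary equals $N+v\cdot S_n+O(N^{2\epsilon})$, by Taylor's formula. Therefore $\sigma-v\cdot B_\sigma=N+O(N^{2\epsilon})$. Comparison with the equation for $T$ gives
\[
|\sigma-T|\le CN^{2\epsilon}+CN^\epsilon(1+|\sigma-T|)^{1/2}.
\]
It follows that $|\sigma-T|$ and $|S_\sigma-B_T|$ are $O(N^{2\epsilon})$.

It remains to approximate the law of $B_T$. If $v\cdot B$ vanishes, then $T=N$. Otherwise write $B_t=(v\cdot B_t)w+B'_t$, with a constant vector $w$ and a Brownian motion $B'$ independent of $v\cdot B$. Then $B_T$ has the law of
\[
(T-N)w+\sqrt T\,B'_1.
\]
As a process in the level $N$, the passage time $T$ has stationary independent inverse Gaussian increments. A unit increment has mean one, variance $\mathrm{Var}(v\cdot B_1)$ and an exponential moment. Apply Proposition 2.2 (ii) to these increments; the fractional part of $N$ contributes at most one more. This couples $T$ with a copy $\Theta$ of $v\cdot B_1$, both independent of $B'_1$, so that $T-N=\sqrt N\Theta+O(N^\epsilon)$ outside a negligible event. Outside another negligible event, the displayed vector is then
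\[
\sqrt N(\Theta w+B'_1)+O(N^{2\epsilon}),
\]
and $\Theta w+B'_1$ has the law of $B_1$.

Taking the first $m$ coordinates, we find that the L\'evy distance between the law of $R_\sigma$ and $F$ is $O(N^{-1/2+2\epsilon})$. Since $F$ is Lipschitz, the same bound holds for $\rho_N$. As $\epsilon$ is arbitrary, $\sigma$ is regular. \qed

\subsection*{2\quad Exit from the band}

We prove Lemma 5.1. Its assumptions imply $\delta\sqrt N\to\infty$. Let $r\in[c_0/2,3c_0]$, and start the walk $z_j=z+N^{-1/2}(\xi_1+\dots+\xi_j)$ at a point with $y=(|z|-r)/\delta\in(-1,1)$. Let $\vartheta$ be the first $j$ with $||z_j|-r|\ge\delta$.

Along any sequence on which $r$, $y$ and $\hat z=z/|z|$ converge, Donsker's theorem and the expansion $|z+w|=|z|+\hat z\cdot w+O(|w|^2)$ show that
\[
t\mapsto\big(|z_{\lfloor N\delta^2t\rfloor}|-r\big)/\delta
\]
converges in law to a standard Brownian motion started at the limit of $y$. The time and the side of exit from $(-1,1)$ are almost surely continuous functionals of that motion, also when it starts at $\pm1$. From a point $y$, its mean exit time is $1-y^2$, and it exits at $1$ with probability $(1+y)/2$.

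By compactness and Markov's inequality for the limit, $P(\vartheta>4N\delta^2)\le1/2$ for all large $N$, uniformly in $r$ and $z$. The Markov property then gives
\[
P(\vartheta>j)\le2\exp\{-j/(CN\delta^2)\}.
\]
This proves (\ref{noexit}), by the strong Markov property at $\sigma$. It also makes $\vartheta/(N\delta^2)$ uniformly integrable. Hence $\vartheta'=\vartheta\wedge\lceil N\delta^{3/2}\rceil$ satisfies, uniformly in $r$ and $z$,
\[
E\vartheta'=N\delta^2\{1-y^2+o(1)\},\qquad P(|z_{\vartheta'}|>r)=\frac{1+y}2+o(1).
\]

Now let $c$ range over $[c_0/2,2c_0]$. Conditioning on $V$ and integrating by parts, we get uniformly in $c$
\[
E\chi\big((R_\sigma-\tilde c)/\delta\big)=q(c)\delta\int\chi(y)\,dy+O(\rho_N+\delta^2).
\]
In particular, $R_\sigma$ falls in the band with probability $O(\delta)$. Take
\[
\chi(y)=\{(1+y)/2-1\{y>0\}\}\,1\{|y|<1\},
\]
whose integral is zero. The strong Markov property gives, uniformly in $c$,
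\[
E\phi=P(R_\sigma>\tilde c)+E\chi\big((R_\sigma-\tilde c)/\delta\big)+o(\delta)=1-F(c)+o(\delta).
\]
The size is continuous in $c$, since it is the average of a bounded measurable function of the center over $[c,c+1/N]$. For large $N$ it therefore equals $\alpha$ at some $c$, and the last display forces $c=c_0+o(\delta)$. This gives (\ref{local}). Finally, the formula for $E\vartheta'$ and (\ref{local}) with $\chi(y)=(1-y^2)^+$ give (\ref{cost}). \qed

\end{document}
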